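# Critical Dimensions of the Least Squares Approximation in Bayesian Bridge Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian bridge regression can be extended beyond the linear model by the least squares approximation (LSA), which replaces the likelihood by a normal curve and keeps the prior. We determine the worst-case total variation error of the resulting posterior. The setting is a generalized linear model with bounded responses, a well-conditioned design satisfying moment bounds, $\log n\le p=o(\sqrt n)$ predictors, concavity parameter $\alpha\le1$, and tuning parameter $\lambda\le Kn^{\alpha/2}$. Suppose that $\alpha=1$, or the information matrix is diagonal, or $K$ is small, and that at least half of the coefficients are $O(n^{-1/2})$. Up to truncation at one, the worst-case error is then of order $p/\sqrt n$ for a given $\lambda$, of order $p^{5/4}/\sqrt n$ in expectation under a hyperprior on $\lambda$, and of order $p^{3/2}/\sqrt n$ if the hyperprior may depend on the data. The fully Bayesian procedure thus has critical dimension $n^{2/5}$, below the $n^{1/2}$ of the ordinary Laplace approximation. We also construct gamma hyperpriors, with shape of order $p$, under which the LSA fails from $p\asymp n^{3/7}$ onward.

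**Keywords**

Bridge Regression; Critical Dimension; Generalized Linear Model; Hyperprior; Laplace Approximation; Least Squares Approximation

## 1 Introduction

Consider independent responses from a canonical generalized linear model, with negative log-likelihood
$$L(\beta)=\sum_{i=1}^n\{\psi(x_i'\beta)-y_ix_i'\beta\},\qquad \beta\in\mathbb R^p .$$
The LSA of Wang and Leng (2007) replaces $L$, up to a constant, by
$$\tilde L(\beta)=\tfrac12(\beta-\tilde\beta)'\,\nabla^2L(\tilde\beta)\,(\beta-\tilde\beta),$$
where $\tilde\beta$ is the maximum likelihood estimate (MLE). Samplers written for the linear model can then be reused. Leng et al. (2014) took this route for the Bayesian adaptive LASSO, and Mallick and Yi (2018, Section 7.1) for the Bayesian bridge. The latter authors left open how accurate the LSA is for the whole posterior distribution.

The closest results concern the Laplace approximation under smooth priors. Uniform bounds on the cubic remainder require $p^3\ll n$, possibly with an effective dimension in place of $p$ (Spokoiny and Panov, 2019). Katsevich (2023a, b) showed that $p^2\ll n$ suffices and cannot be improved in general. For sparse models, Barber et al. (2015) and Li and Lu (2026) expand the likelihood within submodels. None of these results covers the LSA posterior. It uses a single expansion at the unpenalized MLE, and its prior is nonsmooth, hierarchical, and strong enough to move every coordinate by a standard error.

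We show that the rule $p^2\ll n$ survives the nonsmooth prior but not the hierarchy. Under the assumptions of Section 2.2, and for $\lambda\le Kn^{\alpha/2}$, we prove matching upper and lower bounds of the following orders, truncated at one.

| Treatment of $\lambda$ | Worst-case error | Critical dimension |
|---|---|---|
| Fixed, or estimated and plugged in | $p/\sqrt n$ | $n^{1/2}$ |
| Hyperprior chosen in advance | $p^{5/4}/\sqrt n$ | $n^{2/5}$ |
| Hyperprior chosen from the data | $p^{3/2}/\sqrt n$ | $n^{1/3}$ |

The middle row is the main result, and to our knowledge its exponent is new. The upper bound in the last row is the classical remainder bound.

Section 2 describes the model. Section 3 gives the upper bounds. Section 4 gives examples that attain them, together with examples on gamma hyperpriors and correlated designs. Section 5 concludes. Proofs are collected in the appendices.

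## 2 The Model

### 2.1 Hierarchical Representation

Let $\psi$ be the cumulant generating function of a nondegenerate distribution on $[0,1]$. This includes logistic regression with any known intercept. For fixed $\alpha\in(0,1]$, the prior is
$$\pi(\beta\mid\lambda)\propto\lambda^{p/\alpha}\exp\Big(-\lambda\sum_{j=1}^p|\beta_j|^\alpha\Big),\qquad \lambda=n^{\alpha/2}\tau,\qquad\tau\sim H .$$
Here $n^{\alpha/2}$ is the scale at which the penalty has a nondegenerate limiting effect (Knight and Fu, 2000). Except in Theorem 3, $H$ is a probability measure on $(0,K]$ for a fixed $K$.

Write $\Pi$ and $\tilde\Pi$ for the posteriors obtained from $e^{-L}$ and $e^{-\tilde L}$. Let $\mathcal D(H)$ be the total variation distance between the two laws of $\beta$, with $\mathcal D(H)=1$ if the MLE does not exist. When $H$ is a point mass at $\tau$, we write $\Pi_\tau$ and $\mathcal D(\tau)$.

### 2.2 Assumptions

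The design is fixed and the data follow the model with coefficient $\beta^0$. Put $A=n^{-1}\nabla^2L(\beta^0)$, and let $|\cdot|$ be the Euclidean norm. For constants $\kappa,\kappa_1\ge1$, we use the following assumptions as $n\to\infty$.

**(A1)** $\log n\le p=o(\sqrt n)$.

**(A2)** $\kappa^{-1}I\preceq A\preceq\kappa I$, $\max_i|x_i|^2\le\kappa_1p$, and $n^{-1}\sum_i(x_i'v)^4\le\kappa_1|v|^4$ for all $v$.

**(A3)** Either $\alpha=1$, or $A$ is diagonal, or $(\kappa-\kappa^{-1})e^K+K<\kappa$.

**(A4)** At least $p/2$ indices satisfy $|\beta_j^0|\le\kappa_1/\sqrt n$.

The last alternative in (A3) holds for any $\kappa$ when $K$ is small. Assumption (A4) is a weak form of sparsity and leaves the other coefficients unrestricted. Constants $c,C>0$ may change from line to line. They never depend on $n$, $p$, $\tau$ or $H$.

## 3 Accuracy of the LSA Under the Bayesian Bridge Model

**Theorem 1.** *Assume (A1) and (A2). The following hold for all large $n$.*

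*(a) Under (A3), with probability at least $1-1/n$, $\mathcal D(\tau)\le Cp/\sqrt n$ simultaneously for all $\tau\in(0,K]$.*

*(b) Under (A3) and (A4), $E\,\mathcal D(H)\le Cp^{5/4}/\sqrt n$ for every nonrandom $H$ on $(0,K]$.*

*(c) With probability at least $1-1/n$, $\mathcal D(H)\le Cp^{3/2}/\sqrt n$ simultaneously for all $H$ on $(0,K]$.*

**Proof:** See Appendix B.

In the coordinates $\theta=\sqrt n\beta$, the LSA remainder has slope $O(p/\sqrt n)$ where the posterior lives. Given $\tau$, the posterior has spread $O(1)$ in each direction, which gives (a). A change $d\tau$ moves the conditional posterior by as much as $\sqrt p\,d\tau$. Part (b) therefore depends on how uncertain $\tau$ can remain, and the next result shows that its posterior standard deviation is $O(p^{-1/4})$ on average under every hyperprior.

**Proposition 1.** *Assume (A2)–(A4) and let $\theta^0=\sqrt n\beta^0$. Consider the model $v\mid\theta\sim N(\theta,A^{-1})$, with prior $\pi(\theta\mid\tau)\propto\tau^{p/\alpha}\exp(-\tau\sum_j|\theta_j|^\alpha)$ and $\tau\sim H$. For every nonrandom $H$ on $(0,K]$,*
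$$E_{\theta^0}\operatorname{Var}(\tau\mid v)\le Cp^{-1/2}.$$

**Proof:** See Appendix B.

## 4 Examples

All examples are logistic regressions with known intercept 1, and $p$ is any sequence satisfying (A1). For constants $\mu>0$ and $\varrho\in[0,1)$, we define Model$(\mu,\varrho)$ as follows.

Let $u=p^{-1/2}\mathbf 1$ and $\beta^0=\mu\mathbf 1/\sqrt n$. There is a list of $N=O(p^2)$ vectors $s\in\{\pm1\}^p$ such that a uniform draw from the list has four-wise independent uniform coordinates (Alon et al., 1986). Take $\lfloor n/(2N)\rfloor$ copies of each row $c_1(I-uu')s$, and let all remaining rows equal $c_2u$. On the two kinds of rows, $x_i'\beta^0$ equals $0$ and $c_2\mu\sqrt{p/n}$ respectively. We can therefore choose $c_1,c_2$, converging to positive limits, so that
$$A=I-\varrho uu'.$$
Assumptions (A2) and (A4) hold, and (A3) holds when $\varrho=0$.

### 4.1 Example 1 (Orthogonal Design)

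One design attains all three bounds of Theorem 1.

**Theorem 2.** *Assume (A1), fix $\alpha\in(0,1]$ and $K>0$, and consider Model$(1,0)$. There are nonrandom hyperpriors $H_n$ on $(0,K]$ such that, for large $n$, each of the following has probability at least $1/2$:*

*(a) $\mathcal D(K)\ge cp/\sqrt n$;*

*(b) $\mathcal D(H_n)\ge c\min(1,p^{5/4}/\sqrt n)$;*

*(c) $\mathcal D(H)\ge c\min(1,p^{3/2}/\sqrt n)$ for some data-dependent $H$ on $(0,K]$.*

**Proof:** See Appendix C.

In particular, for $n^{2/5}\le p=o(\sqrt n)$, the LSA can be accurate for every value of $\lambda$ in the support of a hyperprior and still fail under that hyperprior.

### 4.2 Example 2 (Gamma Hyperprior)

Failure below $\sqrt n$ also occurs within the conjugate family, with no truncation.

**Theorem 3.** *Assume (A1) and fix $\alpha\in(0,1]$. There are constants $\mu,a,b>0$ with the following property. In Model$(\mu,0)$, let $\lambda$ have the gamma prior with shape $ap+1$ and rate $bpn^{-\alpha/2}$. Then for large $n$, with probability at least $1/2$,*
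$$\mathcal D(H)\ge c\min(1,p^{7/6}/\sqrt n).$$

**Proof:** See Appendix C.

A shape of order $p$ is already implicit in the sampler of Mallick and Yi (2018). Their update (15) is the conditional law of $\lambda$ under a Gamma$(a+p,b)$ hyperprior.

### 4.3 Example 3 (Correlated Design)

For the Bayesian LASSO, Theorem 1(a) holds on every design satisfying (A2). This is false for each $\alpha<1$, so (A3) cannot be dropped.

**Theorem 4.** *Assume (A1) and fix $\alpha\in(0,1)$. There are constants $\mu,\varrho,K$ such that in Model$(\mu,\varrho)$, for large $n$ and with probability at least $1/2$,*
$$\sup_{0<\tau\le K}\mathcal D(\tau)\ge c\min(1,p^{3/2}/\sqrt n).$$

**Proof:** See Appendix C.

## 5 Conclusion and Discussion

Under (A1)–(A4) and for $\lambda\le Kn^{\alpha/2}$, the LSA is guaranteed to reproduce the fully Bayesian bridge posterior exactly when $p=o(n^{2/5})$. By Theorem 1(a), any error beyond $O(p/\sqrt n)$ lies in the marginal posterior of $\lambda$. Correcting that one-dimensional marginal would restore accuracy for all $p=o(\sqrt n)$.

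These are worst-case results, and the hyperpriors in Theorems 2 and 3 are tuned to the true coefficients. We do not claim that $7/6$ is the exact exponent for the gamma family, and we have not treated an untruncated gamma hyperprior with fixed parameters. For $\alpha<1$ without (A3), our bounds place the critical dimension for nonrandom hyperpriors between $n^{1/3}$ and $n^{2/5}$. Its exact value remains open.

## Appendix A: Preliminary Results

We use four standard facts. The first three are in Bakry et al. (2014, Chapters 4 and 5), and the last follows from Ambrosio et al. (2008, Theorem 8.3.1).

**(F1)** A density $e^{-V}$ with $V-b|\cdot|^2/2$ convex has Poincaré constant at most $1/b$. Adding to $V$ a function of oscillation $\omega$ multiplies the constant by at most $e^\omega$. The constant of a product measure is the largest constant of its factors.

**(F2)** If $P$ has bounded Poincaré constant and $f$ is $s$-Lipschitz with $s\le c$, then $Pe^{|f-Pf|}\le1+Cs$.

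**(F3)** A vector-valued polynomial $V$ of degree $k$ in Gaussian variables satisfies $\|V\|_4\le3^{k/2}\|V\|_2$.

**(F4)** If a random curve $Y_s$ is continuously differentiable in $L^4$, the Wasserstein distance between its laws satisfies $W_4(Y_a,Y_b)\le\int_a^b\|E(\partial_sY_s\mid Y_s)\|_4\,ds$.

We also use the elementary bound
$$d_{TV}(P,Q)\le P|w-1|\quad\text{whenever } dQ/dP\propto w. \tag{1}$$

**Notation.** Put $\epsilon=p/\sqrt n$, $h=\theta-\theta^0$ and $S(\theta)=\sum_j|\theta_j|^\alpha$. The score $\xi=n^{-1/2}\sum_i(y_i-Ey_i)x_i$ has covariance $A$. Let $\tilde h$ be the MLE in the coordinate $h$, and define $\ell,U,R$ by
$$\ell(h)=L(\beta)-L(\beta^0)=-\xi'h+\tfrac12h'Ah+U(h)=\ell(\tilde h)+\tilde L(\beta)+R(h).$$
Under any prior, $d\tilde\Pi/d\Pi\propto e^R$. The derivatives of $\psi$ of orders 2 to 4 are bounded, so (A2) gives the global operator norm bounds
$$\|\nabla^2\ell\|\le C,\qquad\|\nabla^3\ell\|\le Cn^{-1/2},\qquad\|\nabla^4\ell\|\le Cn^{-1}. \tag{2}$$
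For $z\in\mathbb R^p$, let $\nu^z$ be the posterior with $\ell$ replaced by $-z'h+h'Ah/2$, and let $\nu^z_\tau$ be its conditional given $\tau$. We allow $\tau=0$ in conditionals, meaning a flat prior.

**Lemma 1.** *Assume (A1) and (A2). For a large enough $C_0$, the event $\mathcal E=\{|\xi|\le C_0\sqrt p\}$ has probability at least $1-e^{-p}$. There is a ball $\mathcal B=\{|h|\le C_1\sqrt p\}$ such that the following hold on $\mathcal E$ for large $n$. The MLE exists and lies in $\mathcal B$. For all $\tau\in[0,K]$ and $|z|\le C_0\sqrt p$, each of $\Pi_\tau,\tilde\Pi_\tau,\nu_\tau^z$ gives $\mathcal B$ mass at least $1-e^{-p}$. On $\mathcal B$, the functions $U$ and $R$ are $C\epsilon$-Lipschitz and bounded by $C\epsilon\sqrt p$.*

**Proof:** Hoeffding's inequality and a net of the unit sphere give the first claim. By (2), $\nabla^2\ell\succeq I/(2\kappa)$ on any centered ball of radius $O(\sqrt p)$ for large $n$. Hence $\ell>\ell(0)$ on the sphere $|h|=5\kappa C_0\sqrt p$, and $\tilde h$ lies inside it.

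Let $g$ be any of the three negative log-likelihoods, with minimizer $h_g$, and let $r$ be a large multiple of $\sqrt p$. We have $g(h_g+v)-g(h_g)\le C|v|^2$ for all $v$. By convexity, this difference is at least $cr|v|$ for $|v|\ge r$. Also $|S(\theta+v)-S(\theta)|\le p+\sqrt p\,|v|$. Comparing with the integral over $|v|\le\sqrt p$, the posterior mass of $\{|v|>r\}$ is at most
$$e^{Cp}\int_{|v|>r}e^{-(cr-K\sqrt p)|v|}dv\le e^{Cp-cr^2/2}\int e^{-\sqrt p|v|}dv\le e^{-p}.$$
The last claim follows from (2) and Taylor's formula. ∎

The mass bounds pass to mixtures over $\tau$. Note that $e^{-p}\le1/n$.

The next lemma uses the decomposition of Bauerschmidt and Bodineau (2019), which Montanari and Wu (2024) applied to regression.

**Lemma 2.** *Under (A2) and (A3), uniformly in $z\in\mathbb R^p$ and $\tau\in[0,K]$, the measure $\nu_\tau^z$ has bounded Poincaré constant and sub-Gaussian centered coordinates. It also satisfies*
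$$\operatorname{Var}\sum_jf_j(\theta_j)\le C\sum_j\operatorname{Var}f_j(\theta_j),\qquad\operatorname{Var}S\le Cp. \tag{3}$$

**Proof:** The function $(t^2+r^2)^{\alpha/2}$ exceeds $|t|^\alpha$ by between $0$ and $r^\alpha$, and its second derivative is at least $-r^{\alpha-2}$. By (F1), a density proportional to $\exp(at-bt^2/2-\tau|t|^\alpha)$ has Poincaré constant at most
$$e^{Kr^\alpha}/(b-Kr^{\alpha-2})$$
whenever the denominator is positive. For $\alpha=1$, the constant is at most $1/b$.

Write $A=\Omega-J$, with $\Omega=A$ if $A$ is diagonal and $\Omega=\kappa I$ otherwise. Introduce $\eta\mid h\sim N(J^{1/2}h,I)$. Given $\eta$, the $\theta_j$ are independent with densities of the above form and $b=\Omega_{jj}$. In each case of (A3), their Poincaré constants have a bound $\gamma\le C$ with $\gamma\|J\|\le1-c$. For this, take $r$ large in the diagonal case and $r=1$ in the third case.

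The negative log-density of $\eta$ has Hessian $I-J^{1/2}\operatorname{Cov}(h\mid\eta)J^{1/2}\succeq cI$. Moreover,
$$|\nabla_\eta E(f\mid\eta)|^2=|J^{1/2}\operatorname{Cov}(h,f\mid\eta)|^2\le\operatorname{Var}(f\mid\eta).$$
By (F1) and the law of total variance, $\operatorname{Var}f\le CE\operatorname{Var}(f\mid\eta)$. This gives the Poincaré inequality and the first part of (3).

The covariance is bounded for every $z$, that is, under every linear tilt. Hence the centered coordinates are sub-Gaussian. Finally, $\big||t|^\alpha-|t'|^\alpha\big|\le1+|t-t'|$ gives $\operatorname{Var}|\theta_j|^\alpha\le C$. ∎

The following coupling is obtained by the method of Bonis (2020). We include a proof for our summands, which are not identically distributed.

**Lemma 3.** *Under (A1) and (A2), $\xi$ can be coupled with $z\sim N(0,A)$ so that $E|\xi-z|^4\le C\epsilon^4$.*

**Proof:** After multiplying by $A^{-1/2}$, we may assume that $\xi=\sum_iX_i$ has covariance $I$, with independent centered summands and $|X_i|\le\rho=C\sqrt{p/n}$. Let $G$ be an independent standard normal vector and $Y_s=(\xi+sG)/\sqrt{1+s^2}$. Since $\|\xi-Y_\rho\|_4\le C\rho\sqrt p$, (F4) gives
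$$W_4(\xi,G)\le C\rho\sqrt p+\int_\rho^\infty\frac{s}{(1+s^2)^{3/2}}\,\|E(\xi-G/s\mid Y_s)\|_4\,ds. \tag{4}$$

Let $\Delta_i=X_i^*-X_i$, where $X_i^*$ is an independent copy, and put $M_i=\exp\{\Delta_i'G/s-|\Delta_i|^2/(2s^2)\}$. Shifting $G$ by $\Delta_i/s$ and exchanging $X_i$ with $X_i^*$ shows that $E\{\Delta_i(M_i-1)\mid Y_s\}=2E(X_i\mid Y_s)$. So the norm in (4) is at most $\|V\|_4$, where
$$V=\tfrac12\sum_i\Delta_i(M_i-1)-G/s .$$

The summands are independent given $G$, and for $s\ge\rho$ each has $L^4$ norm at most $C\rho^2/s$. Expanding the fourth moment gives $\|V-E(V\mid G)\|_4\le C\sqrt n\rho^2/s$.

In the Hermite expansion of $E(V\mid G)$, the terms of degrees 0 and 1 are zero, and the term of degree 2 vanishes because $\Delta_i$ is symmetric. With $\Delta^*$ an independent copy of $\Delta$, the term of degree $k\ge3$ has squared $L^2$ norm
$$\frac{1}{4\,k!\,s^{2k}}\sum_{i,j}E(\Delta_i'\Delta_j^*)^{k+1}\le\frac{p\,(2\rho)^{2k-2}}{k!\,s^{2k}},$$
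because $\sum_{i,j}E(\Delta_i'\Delta_j^*)^2=4p$. By (F3), $\|E(V\mid G)\|_4\le C\rho^2\sqrt p/s^3$. Substituting both bounds in (4) gives $W_4(\xi,G)\le C\epsilon$. ∎

## Appendix B: Proofs of the Upper Bounds

### Proof of Proposition 1

We shift one observation at a time. Together these shifts lower the posterior mean of $\tau$ by about $p$ times its variance, while they can change the mean of a bounded statistic only by $O(\sqrt p)$. The argument is in the spirit of the rounding effect of Aizenman and Wehr (1990).

Write $v=\theta^0+A^{-1}z$ with $z\sim N(0,A)$, and abbreviate $\nu_\tau=\nu^z_\tau$. Define
$$G_\tau(v)=\log\int e^{-\tau S(\theta)}\,N(d\theta;v,A^{-1}).$$
The posterior of $\tau$ is $q(d\tau)\propto\tau^{p/\alpha}e^{G_\tau(v)}H(d\tau)$. With $m_\tau=\nu_\tau\theta$, we have
$$\nabla G_\tau=A(m_\tau-v),\qquad\nabla^2G_\tau=A\operatorname{Cov}(\theta)A-A,\qquad\partial_\tau\nabla G_\tau=-A\operatorname{Cov}(\theta,S).$$
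Lemma 2 and the inequality $|G_\tau(v+e_j)-G_\tau(v)|\le K$ give
$$\|\nabla^2G_\tau\|\le C,\qquad|\partial_jG_\tau|\le C,\qquad|m_\tau-v|+|\partial_\tau\nabla G_\tau|\le C\sqrt p. \tag{5}$$

*Step 1: a large shift favors small $\tau$.* Let $\mathcal J$ be the set of indices in (A4). For $M>0$, put $r(t)=M^\alpha+|t|^\alpha-|t+M|^\alpha$. Then $r(0)=0$, $|r(t)-r(t')|\le2|t-t'|^\alpha$, and
$$G_\tau(v+Me_j)-G_\tau(v)=-\tau M^\alpha+\log\nu_\tau e^{\tau r(\theta_j)}.$$
With $k_j=e^{\tau r(\theta_j)}/\nu_\tau e^{\tau r(\theta_j)}$, the derivative of this expression in $\tau$ is
$$-M^\alpha+\nu_\tau\{k_jr(\theta_j)\}-\operatorname{Cov}(k_j,S).$$
Sub-Gaussianity gives $\nu_\tau k_j^2\le C$, with $C$ independent of $M$. The middle term is therefore at most $C(1+|m_{\tau,j}|)$. By (3), $|\operatorname{Cov}(\sum_{\mathcal J}k_j,S)|\le Cp$. By (5) and (A4), $E\sum_{\mathcal J}|m_{\tau,j}|\le Cp$. Fixing $M$ large, we obtain
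$$\bar Y(\tau):=\sum_{j\in\mathcal J}E\{G_\tau(v+Me_j)-G_\tau(v)\},\qquad\bar Y'(\tau)\le-p. \tag{6}$$

*Step 2: change of measure.* The likelihood ratio for a shift of $v$ by $se_j$ is $Q_j(s)=\exp(sz_j-s^2A_{jj}/2)$. Put $Q=\sum_{\mathcal J}\{Q_j(M)-1\}$ and $w_j=\int_0^MQ_j(s)\,ds$. For smooth Lipschitz $\varphi$,
$$\sum_{j\in\mathcal J}E\{\varphi(v+Me_j)-\varphi(v)\}=E(\varphi Q)=E\sum_{j\in\mathcal J}w_j\partial_j\varphi. \tag{7}$$
Furthermore,
$$EQ^2=\sum_{j,k\in\mathcal J}(e^{M^2A_{jk}}-1)\le M^2\sum_{j,k\in\mathcal J}A_{jk}+C\sum_{j,k}A_{jk}^2\le Cp.$$
Let $Y_\tau=\sum_{\mathcal J}w_j\partial_jG_\tau$. Taking $\varphi=G_\tau$ in (7) gives $EY_\tau=\bar Y(\tau)$. Next take $\varphi$ to be the posterior mean $\bar\tau\in(0,K]$, for which $\partial_j\bar\tau=\operatorname{Cov}_q(\tau,\partial_jG_\tau)$. This gives
$$|E\operatorname{Cov}_q(\tau,Y_\tau)|\le C\sqrt p. \tag{8}$$

*Step 3: fluctuations of $Y_\tau$.* Each $w_j$ is a function of $z_j$ alone, and both it and its derivative have bounded second moments. The Gaussian Poincaré inequality and (5) give $\operatorname{Var}Y_\tau\le Cp$. Also $E(\partial_\tau Y_\tau)^2\le Cp^2$ by (5). Since $Y_0=0$,
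$$E\sup_\tau|Y_\tau-\bar Y(\tau)|^2\le2\int_0^K\{\operatorname{Var}Y_\tau\cdot\operatorname{Var}\partial_\tau Y_\tau\}^{1/2}d\tau\le Cp^{3/2}.$$
By (6), $\operatorname{Cov}_q(\tau,\bar Y(\tau))\le-p\operatorname{Var}_q\tau$. With $\sigma^2=E\operatorname{Var}_q\tau$, inequality (8) now yields
$$p\sigma^2\le C\sqrt p+C\sigma p^{3/4}.$$
Hence $\sigma\le Cp^{-1/4}$. ∎

### Proof of Theorem 1

Part (c) follows from Lemma 1, since $|R|\le C\epsilon\sqrt p$ on $\mathcal B$.

For the other parts, note that the restrictions of $\Pi$ and $\tilde\Pi$ to $\mathcal B$ are proportional to $e^f1_{\mathcal B}\,\nu^z$, where
$$f=(\xi-z)'h-U\qquad\text{and}\qquad f=(\xi-z)'h-U+R$$
respectively. On $\mathcal E$, extend $f$ from $\mathcal B$ to an $s$-Lipschitz function on $\mathbb R^p$, with $s=C\epsilon+|\xi-z|$. Taking $z=\xi$ and using (1), (F2) and Lemmas 1 and 2, we get
$$d_{TV}(\Pi_\tau,\nu_\tau^\xi)+d_{TV}(\tilde\Pi_\tau,\nu_\tau^\xi)\le C\epsilon\qquad\text{for all }\tau\le K. \tag{9}$$
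This proves (a).

For (b), take $z$ from Lemma 3, and let $q$ and $\bar\tau$ be as in the preceding proof. Put $\Psi(t)=\log q(e^{t(\tau-\bar\tau)})\ge0$. Then $\Psi(0)=\Psi'(0)=0$, and $\Psi''(t)$ is the posterior variance under the nonrandom hyperprior proportional to $e^{t\tau}H(d\tau)$. Proposition 1 therefore gives $E\Psi(t)\le Ct^2p^{-1/2}$.

For $t\ge0$, let $T(t)=\min\{1,\,q(e^{t|\tau-\bar\tau|})-1\}$. The inequalities $e^{|y|}-1\le|y|+2(\cosh y-1)$ and $y^2\le2(\cosh y-1)$ imply $T(t)^2\le C\{\Psi(t)+\Psi(-t)\}$. Thus
$$ET(t)^2\le Ct^2p^{-1/2}. \tag{10}$$

By Lemma 2, $|\partial_\tau\nu^z_\tau f|=|\operatorname{Cov}(f,S)|\le Cs\sqrt p$. For $s\le c$, (F2) then gives
$$\nu^z\exp|f-\nu^z_{\bar\tau}f|\le(1+Cs)\,q\big(e^{Cs\sqrt p\,|\tau-\bar\tau|}\big).$$
For large $C_0$, both $|\xi|$ and $|z|$ are at most $C_0\sqrt p$ except with probability $2e^{-p}$. In that case (1) and Lemma 1 yield
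$$\mathcal D(H)\le C\{s+T(Cs\sqrt p)+e^{-p}\},$$
a bound that is trivial when $s>c$.

By Lemma 3, $Es\le C\epsilon$ and $P(s>2^{k-1}\epsilon)\le C16^{-k}$. Split according to the dyadic size of $s/\epsilon$. Since $T$ is nondecreasing, (10) and the Cauchy–Schwarz inequality give
$$ET(Cs\sqrt p)\le C\sum_{k\ge0}2^k\epsilon\,p^{1/4}\,4^{-k}\le C\epsilon p^{1/4}.$$
This proves (b). ∎

## Appendix C: Proofs of the Lower Bounds

### C.1 Reduction to One Direction

We work on $\mathcal E$. Put $\zeta=u'h$ and $\tilde\zeta=u'\tilde h$. The likelihood equation gives $\tilde h=A^{-1}\{\xi-\nabla U(\tilde h)\}$, so $\tilde\zeta=O_P(1)$.

The sign vectors have zero third moments, and $\psi'''(0)\ne0$. Hence $\nabla^3\ell(0)=6\gamma_nn^{-1/2}u^{\otimes3}$, where $\gamma_n$ has a nonzero limit. By (2), uniformly on $\mathcal B$,
$$U=\frac{\gamma_n\zeta^3}{\sqrt n}+O(\epsilon^2),\qquad R=\frac{\gamma_n(\zeta-\tilde\zeta)^3}{\sqrt n}+O(\epsilon^2). \tag{11}$$

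Say that $\Pi$ has a *split of width* $\omega\ge1$ if, for a constant $c_0>0$ and some $t$ with $t+\omega\le-c_0\sqrt p$, it gives mass at least $c_0$ to each of
$$\mathcal B\cap\{\zeta\le t\}\qquad\text{and}\qquad\mathcal B\cap\{\zeta\ge t+\omega\}.$$
With probability tending to one, $|\tilde\zeta|\le c_0\sqrt p/2$. By (11), the values of $R$ on the two sets are then separated by at least $c\epsilon\omega-C\epsilon^2\ge c\epsilon\omega/2$. So $|\log(d\tilde\Pi/d\Pi)|\ge c\epsilon\omega/4$ throughout one of them. A split of width $\omega$ therefore implies
$$\mathcal D\ge c\min(1,\epsilon\omega). \tag{12}$$

### C.2 The Scalar Posterior

Let $\phi$ be the standard normal density and $Z\sim N(0,1)$. Define
$$g_\tau(x)=\log\int\phi(x-t)e^{-\tau|t|^\alpha}dt,\qquad B_\tau(x)=E\,\partial_xg_\tau(x+Z).$$
The function $B_\tau$ is the bias of the scalar posterior mean.

Under the scalar posterior, the density of $v=t-x$ lies between $c\phi(v)e^{-K|v|}$ and $C\phi(v)e^{K|v|}$, for all $x$ and $\tau\le K$. Also $\big||t|^\alpha-|x|^\alpha\big|\le1+|v|$. It follows that the posterior variance is bounded below and that $v$ has bounded moments. Writing derivatives as cumulants, we see that $\partial_xg$ and each partial derivative of $g$ of order at least two are bounded. The same bounds show that $Eg_\tau(\mu+Z)$ is real analytic in $\tau$.

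The mixed derivative
$$\partial_\tau\partial_xg_\tau(x)=-\operatorname{Cov}\big(|t|\tanh(x|t|),\,|t|^\alpha\big)$$
is odd in $x$ and negative for $x>0$. Consequently,
$$B_0=0,\qquad\partial_\tau B_\tau(x)<0\quad\text{for }x>0,\ \tau\ge0. \tag{13}$$

Now let $\varrho=0$. Under $\nu_\tau^\xi$, the $\theta_j$ are independent scalar posteriors with $x=\mu+\xi_j$. For $\varphi_\tau$ equal to $\partial_xg_\tau$, $\partial_\tau g_\tau$ or $\partial_\tau^2g_\tau$,
$$\sup_{\tau\le K}\Big|\sum_j\varphi_\tau(\mu+\xi_j)-pE\varphi_\tau(\mu+Z)\Big|=O_P(\sqrt p). \tag{14}$$
Indeed, replacing $\xi$ by the vector $z$ of Lemma 3 changes the sum by at most $C\sqrt p\,|\xi-z|$. The resulting centered sum and its $\tau$-derivative have variance $O(p)$, and integration in $\tau$ gives (14).

In particular, $\nu_\tau^\xi\zeta=\sqrt p\,B_\tau(\mu)+O_P(1)$ uniformly in $\tau$. By (9) and Chebyshev's inequality,
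$$\sup_{\tau\le K}\Pi_\tau\big(|\zeta-\sqrt p\,B_\tau(\mu)|>\log p\big)=o_P(1). \tag{15}$$
The function $\zeta^3/\sqrt n$ is $C\epsilon$-Lipschitz in $\zeta$ for $|\zeta|\le C\sqrt p$. So Lemma 1, (11) and (F2) give, uniformly in $\tau$,
$$\log\nu^\xi_\tau e^{-U}=-\gamma_n\epsilon\sqrt p\,B_\tau(\mu)^3+o_P(1).$$
Put $\Lambda(\tau)=\alpha^{-1}\log\tau+Eg_\tau(\mu+Z)$. By (14), the exact posterior of $\tau$ on $(0,K]$ has the form
$$\Pi(d\tau)\propto e^{p\Lambda(\tau)+\Xi(\tau)+o_P(1)}H(d\tau),\qquad\sup_{\tau\le K}(|\Xi'|+|\Xi''|)=O_P(\sqrt p). \tag{16}$$
Here the $o_P(1)$ term is uniform and $\Xi$ does not depend on $H$. Fix $C_2$ so that the supremum in (16) is at most $C_2\sqrt p$ with probability at least $3/4$, and call this event $\mathcal F$.

### C.3 Proof of Theorem 2

(a) By Lyapunov's theorem, $\zeta$ is asymptotically normal about its mean under $\nu_K^\xi$, with variance bounded above and below. Its mean is $\sqrt p\,B_K(\mu)+O_P(1)$, and $B_K(\mu)<0$. By (9), $\Pi_K$ has a split of width 1. Apply (12).

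(c) Put $H$ on $\{K/2,K\}$, with weights that make the two exact posterior probabilities equal. By (13) and (15), there is a split of width $c\sqrt p$.

(b) Let $\tau_0=K/2$ and $W(\tau)=(8C_2/K)\sqrt p\,(\tau-\tau_0)^2$. Let $H_n$ have density proportional to $e^{-p\Lambda-W}$ on $[K/4,3K/4]$, and put $d=p^{-1/4}$. On $\mathcal F$, a maximizer $\hat\tau$ of $\Xi-W$ satisfies
$$W(\hat\tau)\le C_2\sqrt p\,|\hat\tau-\tau_0|. \tag{17}$$
Thus $|\hat\tau-\tau_0|\le K/8$, and $\hat\tau$ is a stationary point. Within distance $d$ of $\hat\tau$ we have $|(\Xi-W)''|\le Cd^{-2}$. Hence $\int e^{\Xi-W}\ge cd\max e^{\Xi-W}$, and by (16) the posterior density of $\tau$ is at most $C/d$.

The lower and upper posterior quartiles of $\tau$ are therefore at least $cd$ apart, and both are bounded away from zero. By (13) and (15), $\Pi$ has a split of width $c\sqrt p\,d=cp^{1/4}$. Apply (12). ∎

### C.4 Proof of Theorem 3

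We choose the gamma parameters so that the leading term of the log posterior of $\tau$ has a degenerate maximum.

Let $V$ have density proportional to $e^{-|t|^\alpha}$, and put $s=\tau^{-1/\alpha}$. Up to a constant depending only on $\alpha$,
$$\Lambda(\tau)=E\log f_s(\mu+Z),\qquad f_s(x)=E\phi(x-sV).$$
For $s\in[0,1]$ we have $f_s(x)\ge ce^{-x^2}$, so $E(e^{|V|^\alpha/2}\mid x)\le Ce^{x^2}$. The posterior moments of $V$ thus grow at most polynomially in $x$, and so do the first two $s$-derivatives of $\log f_s(x)$. Hence $\Lambda$ is twice continuously differentiable in $s\in[0,1]$. As $\tau\to\infty$, it follows that $\tau^2\Lambda''(\tau)\to0$ and that $\Lambda(\tau)$ tends to a finite limit $\Lambda(\infty)\le C-\mu^2/2$.

On the other hand, $\Lambda(1)\ge-C-\mu^\alpha$, where neither constant depends on $\mu$. Fix $\mu$ so large that $\Lambda(1)>\Lambda(\infty)$. A concave function with a finite limit at infinity is nondecreasing, so $\Lambda$ is not concave. Since $\tau^2\Lambda''(\tau)\to-1/\alpha$ as $\tau\to0$, the maximum
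$$a=\max_{\tau>0}\tau^2\Lambda''(\tau)$$
is positive and is attained at some $\tau_0$.

The function $\Lambda+a\log\tau$ is concave and tends to infinity, so its slope $b$ at $\tau_0$ is positive. Let $w(\tau)=b\tau-a\log\tau-\Lambda(\tau)$, shifted so that $w(\tau_0)=0$. This function is convex, analytic and nonconstant, and $w'(\tau_0)=w''(\tau_0)=0$. It therefore vanishes at $\tau_0$ to some order $2k\ge4$.

Let $H$ be the Gamma$(ap+1,bp)$ law, which is the stated prior on the scale of $\tau$. On $\mathcal E$, we have $e^{-\ell}\le e^{Cp}$ everywhere. Integrating over $|h|\le\sqrt p$ and $\tau\in[a/(2b),2a/b]$ shows that the prior expectation of $e^{-\ell}$ is at least $e^{-Cp}$. For a large constant $K>\tau_0$, the gamma tail satisfies $H(\tau>K)\le e^{-(2C+1)p}$. Then $\Pi(\tau>K)\le e^{-p}$, and we may use (16).

Repeat the proof of Theorem 2(b) with $W=pw$ and $d=p^{-1/3}$. Now (17) gives $|\hat\tau-\tau_0|\le Cp^{-1/(4k-2)}$. Within distance $d$ of $\hat\tau$,
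$$|(\Xi-W)''|\le C\sqrt p+Cp^{k/(2k-1)}\le Cd^{-2}.$$
The posterior density on $(0,K]$ is again at most $C/d$. The mass of $(0,\tau_0/2]$ tends to zero, because $W\ge cp$ there. We obtain a split of width $c\sqrt p\,d=cp^{1/6}$, and (12) completes the proof. ∎

### C.5 Proof of Theorem 4

For $\alpha<1$, dominated convergence gives $B_1(x)\to0$ as $x\to\infty$. Since $B_1(x)<0$ for $x>0$, there is $x_*>0$ with $\partial_xB_1(x_*)>0$. Choose $0<\delta<\partial_xB_1(x_*)$, and set
$$\varrho=\frac1{1+\delta},\qquad t_*=\frac{B_1(x_*)}{\delta}<0,\qquad\mu=x_*-t_*.$$

Augment $\nu^\xi_\tau$ with $t\mid h\sim N(\varrho\zeta/\sqrt p,\varrho/p)$. Integrating out $h$, the density of $t$ is proportional to
$$\exp\Big[-\tfrac12p\delta t^2+\sum_j\{t\xi_j+g_\tau(\mu+t+\xi_j)\}\Big].$$
By Lemma 3, $\xi$ is within $O_P(1)$ of a standard normal vector. By the uniform law of large numbers, the exponent is $p\{\Phi_\tau(t)+o_P(1)\}$ on compact sets of $(\tau,t)$, where
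$$\Phi_\tau(t)=-\tfrac12\delta t^2+Eg_\tau(\mu+t+Z),\qquad\Phi_\tau'(t)=-\delta t+B_\tau(\mu+t).$$

The point $t_*$ never maximizes $\Phi_\tau$. Indeed, $\Phi'_\tau(t_*)=B_\tau(x_*)-B_1(x_*)$ is nonzero for $\tau\ne1$ by (13), while $\Phi_1''(t_*)>0$.

The maximizers nevertheless pass from one side of $t_*$ to the other. The maximizer of $\Phi_0$ is $0>t_*$. As $\tau\to\infty$, $B_\tau(x)$ decreases to $-x$, uniformly on $[x_*,\mu]$ by Dini's theorem. On $[t_*,0]$, the limit of $\Phi'_\tau$ is thus at most $-\{x_*+B_1(x_*)\}<0$. For $t\ge0$ and $\tau>0$, we have $\Phi'_\tau(t)<0$ by (13). So for a large constant $K$, all maximizers of $\Phi_K$ lie below $t_*$.

By compactness, there is $\eta\in(0,|t_*|/2)$ such that $\Phi_\tau(t)\le\max\Phi_\tau-\eta$ whenever $|t-t_*|\le2\eta$ and $\tau\le K$. With probability tending to one, it follows that
$$\sup_{\tau\le K}\nu_\tau^\xi\big(|\varrho\zeta/\sqrt p-t_*|\le\eta\big)\le e^{-cp}.$$
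A bound of the same form holds for $\Pi_\tau$ by Lemma 1, since $|U|=o(p)$ on $\mathcal B$. In the same way, $\Pi_\tau(\varrho\zeta/\sqrt p>t_*)$ tends to 1 at $\tau=0$ and to 0 at $\tau=K$. This probability is continuous in $\tau$, so it equals $1/2$ at some $\tau\in(0,K)$. At that value, $\Pi_\tau$ has a split of width $c\sqrt p$. Apply (12). ∎

## References

- Aizenman M and Wehr J. Rounding effects of quenched randomness on first-order phase transitions. *Communications in Mathematical Physics*, 130:489–528, 1990.
- Alon N, Babai L, and Itai A. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7:567–583, 1986.
- Ambrosio L, Gigli N, and Savaré G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Second edition, Birkhäuser, 2008.
- Bakry D, Gentil I, and Ledoux M. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
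- Barber RF, Drton M, and Tan KM. Laplace approximation in high-dimensional Bayesian regression. arXiv:1503.08337, 2015.
- Bauerschmidt R and Bodineau T. A very simple proof of the LSI for high temperature spin systems. *Journal of Functional Analysis*, 276:2582–2588, 2019.
- Bonis T. Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*, 178:827–860, 2020.
- Katsevich A. The Laplace approximation accuracy in high dimensions: a refined analysis and new skew adjustment. arXiv:2306.07262, 2023a.
- Katsevich A. Improved dimension dependence in the Bernstein von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899, 2023b.
- Knight K and Fu W. Asymptotics for lasso-type estimators. *Annals of Statistics*, 28:1356–1378, 2000.
- Leng C, Tran MN, and Nott D. Bayesian adaptive lasso. *Annals of the Institute of Statistical Mathematics*, 66:221–244, 2014.
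- Li H and Lu X. Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137, 2026.
- Mallick H and Yi N. Bayesian bridge regression. *Journal of Applied Statistics*, 45:988–1008, 2018.
- Montanari A and Wu Y. Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550, 2024.
- Spokoiny V and Panov M. Accuracy of Gaussian approximation in nonparametric Bernstein–von Mises theorem. arXiv:1910.06028, 2019.
- Wang H and Leng C. Unified LASSO estimation by least squares approximation. *Journal of the American Statistical Association*, 102:1039–1048, 2007.
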